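\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[]{On the rate of convergence of random finite markets in the problem of optimal fair exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
The continuous optimal exchange problem of Kolesnikov and Popova is compared with the discrete problem for $n$ participants and $m$ goods drawn independently at random. Suppose that supply and demand have densities bounded in $L^p$, $1<p\le\infty$, with respect to the product of the sampling distributions. We show that the worst-case mean error in the optimal value has exact order $\min(n,m)^{-\kappa}$, where $\kappa=\frac{(p-1)^2}{p(2p-1)}$ for finite $p$ and $\kappa=\frac12$ for $p=\infty$. The lower bound holds for every estimator. The upper bound requires no smoothness and has no logarithmic factor. Uniform convergence fails for $p=1$, and also when participants use individual prices.

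\vskip .2in

\section{Introduction}

Kolesnikov and Popova \cite{KP} introduced the problem of optimal fair exchange, a relative of the transportation problem with density constraints (see \cite{KM}). Participants from a set $X$ offer and request goods from a set $S$, and all goods have fixed prices. One looks for the largest volume of trade under the condition that everybody gives and receives the same value. The problem has a discrete and a continuous form, and for the latter existence and duality theorems are proved in \cite{KP}. We ask how accurately the continuous problem describes a large finite market.

Let us recall the problem in the form that we need. Let $P$ and $Q$ be Borel probability measures on Polish spaces $X$ and $S$. We assume that the supply and the demand are
$$
\pi^+=a\cdot(P\otimes Q),\qquad \pi^-=b\cdot(P\otimes Q),
$$
where $a,b\ge0$ are integrable Borel functions, and call $(P,Q,a,b)$ a market. Goods are measured by their value, so the prices are included in $a$ and $b$. A pair of functions $(\alpha,\beta)$ is called balanced if
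$$
\int_S(\alpha-\beta)\,dQ=0\quad P\text{-a.e.},\qquad
\int_X(\alpha-\beta)\,dP=0\quad Q\text{-a.e.}
$$
The first equality expresses fairness and the second the conservation of goods. By \cite[Theorems 2.1 and 3.1]{KP} the optimal value of the exchange problem is
\begin{equation}\label{primal}
V=\max\Bigl\{\iint\alpha\,dP\,dQ:\ 0\le\alpha\le a,\ 0\le\beta\le b,\ (\alpha,\beta)\text{ is balanced}\Bigr\}.
\end{equation}
Note that $X$ and $S$ enter (\ref{primal}) symmetrically. By \cite[Theorem 3.6]{KP},
\begin{equation}\label{dual}
V=\inf_{u\in C_b(X),\,v\in C_b(S)}\iint\bigl(a\,[u(x)+v(s)]_++b\,[1-u(x)-v(s)]_+\bigr)\,dP\,dQ .
\end{equation}

Let $x_1,\dots,x_n$ and $s_1,\dots,s_m$ be independent random points with distributions $P$ and $Q$ respectively, and let $P_n$ and $Q_m$ be their empirical measures. Denote by $V_{n,m}$ the value of the market $(P_n,Q_m,a,b)$. Thus $nmV_{n,m}$ is the value of the discrete problem of \cite{KP} with supplies $a(x_i,s_j)$ and demands $b(x_i,s_j)$. We allow $m=\infty$ and put $Q_\infty=Q$; in this case only the participants are sampled. Using a fixed pair $(u,v)$ in formula (\ref{dual}) for the sampled market and taking expectations, we see that
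\begin{equation}\label{bias}
\E V_{n,m}\le V .
\end{equation}

For $1<p\le\infty$ we write $\|\cdot\|_p$ for the norm of $L^p(P\otimes Q)$ and define $q$ and $\kappa$ by
$$
\frac1p+\frac1q=1,\qquad \kappa=\frac1{q(q+1)} .
$$
The letter $C$ denotes absolute constants and $C_p$ constants depending only on $p$. Their values may change from line to line.

We know of no earlier rate of convergence for $V_{n,m}$, but there are several related results. A square-root law for the gain from pooling is known in random models of kidney exchange with finitely many types \cite{TP}. Dimension-free rates for regularized optimal transportation are obtained in \cite{RS}, \cite{GEN}, \cite{YZ}. In those problems the dual potentials are uniformly bounded, whereas the potentials in (\ref{dual}) admit no such bound (see Section 2). Sampling theorems for the cut norm \cite{AFKK}, \cite{RV} control all cuts of a bounded matrix up to an additive error, at best of order $n^{-1/2}$. By Proposition \ref{chain} below, information of this kind yields the rate $n^{-1/4}$ for the exchange problem. The correct rate requires a relative estimate for cuts.

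In this paper we prove that for $1<p\le\infty$ and all $n$, $m$
\begin{equation}\label{main}
\frac1{32}\min(n,m)^{-\kappa}\le\sup_{\|a+b\|_p\le1}\E|V-V_{n,m}|\le C_p\min(n,m)^{-\kappa},
\end{equation}
where the supremum is taken over all markets with $\|a+b\|_p\le 1$. Hence bounded densities give the exponent $1/2$, and no finite $p$ does. For example, $\kappa=1/6$ for $p=2$. The slow rate is caused by fairness. Without this condition the value is $\int\min(\int a\,dP,\int b\,dP)\,dQ$, and a variance computation gives the exponent $1/2$ already for $p=2$.

In Section 2 we prove the lower bound in (\ref{main}) and show that no other estimator of $V$ has a better rate. Section 3 reduces the upper bound to a question on cuts in a network. In Section 4 we prove the relative estimate for the cuts of a random market. In Section 5 we obtain the upper bound in (\ref{main}).

\section{Lower bounds for the rate of convergence}

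We construct a market in which all trade passes through a small group of participants. It is a weighted blow-up of a long cycle. Cyclic digraphs of a similar kind are extremal for feedback arc sets in Eulerian digraphs \cite{HMSSY}. By an estimator we mean a measurable function of the sample points and of the values $a(x_i,s_j)$, $b(x_i,s_j)$ (of the functions $a(x_i,\cdot)$, $b(x_i,\cdot)$ if $m=\infty$).

\begin{theorem}\label{lower}
Let $1<p\le\infty$ and $N=\min(n,m)$. Consider markets in which $P=Q$ is Lebesgue measure on $[0,1]$ and $a,b$ are step functions with $ab=0$ and $\|a+b\|_p\le1$. For one of these markets
$$
V-\E V_{n,m}\ge N^{-\kappa}/32 .
$$
Moreover, every estimator $\widehat V$ satisfies $\E|\widehat V-V|\ge N^{-\kappa}/64$ for at least one of them.
\end{theorem}

\begin{proof}
By symmetry we may assume that $N=n$. Put
$$
L=\lfloor n^{1/(q+1)}\rfloor,\qquad f=n^{-1/q}/16 .
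$$
Take disjoint intervals $X_0,\dots,X_L$, where $X_0$ has length $1/(2n)$ and the others have length $1/(2L)$. Take disjoint intervals $S_0,\dots,S_L$, where $S_0$ and $S_L$ have length $1/4$ and the others have length $1/(2L)$. Set $S_{-1}=S_L$. Let $a$ be constant with integral $f$ on each rectangle $X_j\times S_j$, and let $b$ be constant with integral $f$ on each rectangle $X_j\times S_{j-1}$. Elsewhere these functions vanish.

The two rectangles with side $X_0$ have area $1/(8n)$. The other $2L$ rectangles have area at least $1/(8L^2)$. Therefore,
$$
\|a+b\|_p\le f\bigl(2^{1/p}(8n)^{1/q}+(2L)^{1/p}(8L^2)^{1/q}\bigr)\le 8f\bigl(n^{1/q}+L^{(q+1)/q}\bigr)\le1 .
$$
The pair $(a,b)$ is balanced, so $V=(L+1)f\ge n^{-\kappa}/16$.

An admissible exchange in the sampled market puts equal masses on all $2L+2$ rectangles, as we see by integrating the balance conditions over the sets $X_j$ and $S_j$. Let $A$ be the event that no $x_i$ belongs to $X_0$. Its probability is at least $1/2$, and
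$$
V_{n,m}\le V\,\frac{P_n(X_1)}{P(X_1)}\,\frac{Q_m(S_1)}{Q(S_1)}\,(1-1_A).
$$
Since $\E[P_n(X_1)1_A]=P(X_1)(1-P(X_0))^{n-1}\ge P(X_1)/2$, we obtain $\E V_{n,m}\le V/2$. This proves the first assertion.

Now replace $a$ and $b$ by zero on $X_0\times[0,1]$. The new market has value zero, and on $A$ the two markets produce the same observations. Hence the sum of the two mean errors of $\widehat V$ is at least $V/2$.
\end{proof}

In the second market the functional in (\ref{dual}) can vanish only if $u$ increases by at least $1$ from $X_j$ to $X_{j+1}$ for $1\le j<L$. So optimal potentials admit no uniform bound, even for bounded densities.

The market in Theorem \ref{lower} depends on the sample size. However, the exponent cannot be improved for a fixed market either.

\begin{corollary}\label{fixed}
For every $1<p\le\infty$ there are a market with $\|a+b\|_p\le1$ and a number $c>0$ such that $V-\E V_{n,m}\ge c\,n^{-\kappa}(\log n)^{-4}$ for all $n\ge2$ and all $m$. For $p=\infty$ the logarithm can be omitted.
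\end{corollary}

\begin{proof}
Take disjoint intervals $I_r\subset[0,1]$ of length $w_r=1/(r(r+1))$, $r\ge1$. By an affine change of variables, place on $I_r\times I_r$ the densities constructed above for $2^r$ participants. Then $\|a+b\|_p\le1$, and both $V$ and $V_{n,m}$ are sums over these blocks. By (\ref{bias}) every block makes a nonnegative contribution to $V-\E V_{n,m}$. For $r=\lceil\log_2n\rceil$ the preceding argument shows that the contribution is at least $w_r^2\,2^{-r\kappa}/32$.

For $p=\infty$ let $X=S=\{0,1\}$ with uniform measures, $a=1_{\{x=s\}}$ and $b=1-a$. Then $V=1/2$ and $V_{n,m}\le2Q_m(0)\min(P_n(0),P_n(1))$. Hence $V-\E V_{n,m}\ge\E|P_n(0)-1/2|\sim(2\pi n)^{-1/2}$.
\end{proof}

The next two examples show that both the condition $p>1$ and the use of common prices are needed for uniform convergence.

\begin{example}
{\rm
In the construction of Theorem \ref{lower} take $L=1$ and $f=1/4$. For every $n$ this gives a market with $\|a+b\|_1=1$, $V=1/2$ and $\E V_{n,m}\le1/4$.
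}
\end{example}

\begin{example}
{\rm
Suppose that participant $x$ uses an individual price $c(x,s)$, so that fairness means $\int c(x,s)(\alpha-\beta)\,dQ=0$. Fix $n$ and $0<\delta<1$. Let $S=\{0,1\}$ with the uniform measure, and let $X=\{1,2,3\}$ with weights $1/2$, $1/2-w$, $w$, where $w=1/(4n)$. Type $1$ offers good $0$ and requests good $1$, and types $2$ and $3$ do the opposite, all with density $1$. All prices equal $1$ except
$$
c(2,0)=1-\frac{\delta w}{1/2-w},\qquad c(3,0)=1+\delta .
$$
Let each participant of type $1$ give and receive the amount $1/4$. Let each participant of type $x\in\{2,3\}$ receive $1/4$ and give $c(x,0)/4$. This is a fair exchange in which the total quantity traded is $1/4$.

With probability at least $3/4$ a sample of $n$ participants does not contain type $3$. In that case let $y$ be the traded amount of good $0$. Type $1$ must receive $y$ units of good $1$, while type $2$ gives $c(2,0)y$ units. Hence $y=0$ and there is no trade at all, although $a+b\le1$ and $|c-1|\le\delta$.
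}
\end{example}

\section{Reduction to a problem on cuts in a network}

In this section $X$ and $S$ are finite and all their points have positive weights. Let $W$ be the disjoint union of $X$ and $S$ with the measure $\lambda=P+Q$, so that $\lambda(W)=2$. We regard a market as the flow $F$ on $W\times W$ given by
$$
F(x,s)=a(x,s)P(x)Q(s),\qquad F(s,x)=b(x,s)P(x)Q(s),
$$
and equal to zero on the other arcs. For $U\subset W$ denote by $F^+(U)$ the flow leaving $U$ and by $F^-(U)$ the flow entering $U$. Let $|F|$ be the total flow. The admissible pairs in (\ref{primal}) correspond to circulations $0\le G\le F$, that is, flows with $G^+(U)=G^-(U)$ for all $U$. We have $2V=\max|G|$.

The first proposition is the known duality between maximal circulations and integer rankings (see \cite{GSLMI}, \cite{T}). We include the proof because we need the statement on parity.

\begin{proposition}\label{levels}
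Let $G\le F$ be a circulation with maximal $|G|$. There is a function $\ell\colon W\to\mathbb Z$, even on $X$ and odd on $S$, such that $\ell(v)\ge\ell(u)+1$ if $G(u,v)<F(u,v)$, and $\ell(v)\le\ell(u)+1$ if $G(u,v)>0$.
\end{proposition}

\begin{proof}
Draw an arc of weight $1$ from $u$ to $v$ if $G(u,v)<F(u,v)$, and an arc of weight $-1$ from $v$ to $u$ if $G(u,v)>0$. There is no cycle of positive weight, since changing $G$ along such a cycle would increase $|G|$. Let $\ell(v)$ be the maximal weight of a path ending at $v$, where trivial paths are allowed and $1$ is added for paths starting in $S$. The required inequalities are immediate. Every arc joins $X$ and $S$ and has odd weight, which gives the parity.
\end{proof}

For $j\in\mathbb Z$ put $W_j=\{\ell=j\}$, $U_j=\{\ell\le j\}$ and
$$
f_j=F^-(U_j),\qquad e_j=F^+(U_j)-F^-(U_j).
$$
The remainder $R=F-G$ only goes to higher levels, and $G$ never goes up by more than one level. Hence $f_j=G^-(U_j)=G^+(U_j)$, and
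\begin{equation}\label{fe}
f_j=G(W_j\times W_{j+1})\le F(W_j\times W_{j+1}),\qquad e_j=R^+(U_j)\ge0 .
\end{equation}

The next estimate uses the fact that in an ordered network only a few arcs can be short. The same idea underlies the bound for feedback arc sets in \cite{HMSSY}.

\begin{proposition}\label{chain}
Let $t\ge0$ and $I\subset\mathbb Z$ be such that $e_j\le t$ for all $j\in I$. Then for every integer $L\ge1$
$$
|R|\le 2Lt+(4/L)^{1/q}\|a+b\|_p+\sum_{j\notin I}e_j .
$$
\end{proposition}

\begin{proof}
Every arc carrying $R$ leaves some $U_j$. By (\ref{fe}) it suffices to consider the arcs leaving some $U_j$ with $j\in I$. Divide $[0,2]$ into $L$ equal intervals, and divide these sets into classes according to the interval containing $\lambda(U_j)$. Let $U'$ and $U''$ be the smallest and the largest set in a class. An arc leaving a set of this class either leaves $U'$, or leaves $U''$, or belongs to $(U''\setminus U')^2$.

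Over all classes, the arcs of the first two kinds carry at most $2Lt$. The union of the squares $(U''\setminus U')^2$ has $\lambda\otimes\lambda$-measure at most $4/L$. The density of $R$ with respect to $\lambda\otimes\lambda$ has $L^p$-norm at most $\|a+b\|_p$, so H\"older's inequality completes the proof.
\end{proof}

\section{A relative estimate for the cuts of a random market}

In this section $S$ is finite and $Q$ is positive at every point. Integrals without an indicated measure, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ refer to $L^2(Q)$.

We estimate the effect of removing one participant from a regularized problem. This is the method of stability from learning theory \cite{BE}; its combination with a trace bound is used in \cite{KL}. Our trace bound is an analogue of the estimates for sums of effective resistances in the sparsification of graphs and hypergraphs (see \cite{SS}, \cite{Lee}). In order to avoid a logarithmic loss we use a penalty of degree $3/2$ rather than a quadratic one.

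Fix functions $k_1,\dots,k_n\colon S\to[0,1]$ and put
\begin{equation}\label{Tdef}
T_i(u)=\min_{c\in\mathbb R}\int k_i|u-c|=\max\Bigl\{\langle v,u\rangle:\ |v|\le k_i,\ \int v=0\Bigr\}.
\end{equation}
To verify the second equality, take for $c$ a median of $u$ with respect to $k_iQ$ and put $v=k_i\operatorname{sign}(u-c)$, with a suitable value in $[-1,1]$ for $\operatorname{sign}0$.

\begin{proposition}\label{trace}
Let $\Lambda>0$ and let $\delta_1,\dots,\delta_n$ be positive functions on $S$. Put
$$
M=\sum_j\int k_j\delta_j^{3/2},\qquad
\mathcal E(u)=\Lambda\|u\|^2+\sum_j\min_{c\in\mathbb R}\int k_j\delta_j^{-1/2}(u-c)^2 .
$$
Then for all functions $h_1,\dots,h_n$ on $S$
$$
\Bigl(\sum_iT_i(h_i)\Bigr)^2\le50\,(M/\Lambda)^{1/4}\sum_i\mathcal E(h_i).
$$
\end{proposition}

\begin{proof}
We omit the indices with $k_j=0$. Let $\bar\delta_j=\int k_j\delta_j/\int k_j$. Replacing $\delta_j$ by $\delta_j+\bar\delta_j$ does not increase $\mathcal E$ and multiplies $M$ by at most $2^{3/2}$. Since $36\cdot2^{3/8}<50$, it suffices to prove the inequality with the constant $36$ under the assumption $\delta_j\ge\bar\delta_j/2$.

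Put $\omega_j=k_j\delta_j^{-1/2}$, $\mu_j=\bar\delta_j^{1/2}\int k_j$ and
$$
E_j(u)=\min_c\int\omega_j(u-c)^2=\int\omega_ju^2-\frac{\langle\omega_j,u\rangle^2}{\int\omega_j}.
$$
By Jensen's inequality $\int k_j\delta_j^{1/2}\le\mu_j$ and $\int\omega_j\ge\bar\delta_j^{-1/2}\int k_j$. Also $\omega_j^2\le2k_j/\bar\delta_j$. Using the Cauchy--Schwarz inequality for the first estimate below, we get
\begin{equation}\label{two}
T_j(u)^2\le\mu_jE_j(u),\qquad \frac{\omega_j^2}{\int\omega_j}\le\frac{2k_j}{\mu_j}.
\end{equation}

For $r\in\mathbb Z$ let $I_r=\{j:2^r\le\mu_j<2^{r+1}\}$ and
$$
w_r=\Lambda+\sum_{j:\,\mu_j\ge2^r}\omega_j,\qquad \xi_r=\sum_{j\in I_r}\int\frac{k_j}{w_r}.
$$
Choose $v_i$ attaining the maximum in (\ref{Tdef}) for $u=h_i$, and let $\sigma_i=\sup_{u\ne0}\langle v_i,u\rangle^2/\mathcal E(u)$. By the Cauchy--Schwarz inequality it is enough to show that $\sum_i\sigma_i\le36(M/\Lambda)^{1/4}$.

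Fix $r$ and consider the positive definite form
$$
\mathcal E_r(u)=\Lambda\|u\|^2+\sum_{j:\,\mu_j\ge2^r}E_j(u)\le\mathcal E(u).
$$
In $L^2(w_rQ)$ it is the form of an operator $\mathrm{Id}-A$, where $A$ is a sum of nonnegative operators of rank one. Let $(\varphi_\nu)$ be an orthonormal basis of this space consisting of eigenvectors of $A$, with eigenvalues $\theta_\nu\in[0,1)$. Since $w_r\ge w_l$ for $l\ge r$, the second inequality in (\ref{two}) gives
$$
\sum_\nu\theta_\nu=\sum_{j:\,\mu_j\ge2^r}\frac{\int\omega_j^2/w_r}{\int\omega_j}\le2\sum_{l\ge r}2^{-l}\xi_l .
$$
The first inequality in (\ref{two}) gives
$$
\sum_{i\in I_r}\langle v_i,\varphi_\nu\rangle^2\le2^{r+1}\mathcal E_r(\varphi_\nu)=2^{r+1}(1-\theta_\nu).
$$
By Parseval's identity $\sum_\nu\langle v_i,\varphi_\nu\rangle^2=\int v_i^2/w_r\le\int k_i/w_r$. Therefore,
$$
\sum_{i\in I_r}\sigma_i\le\sum_{i\in I_r}\sum_\nu\langle v_i,\varphi_\nu\rangle^2\Bigl(1+\frac{\theta_\nu}{1-\theta_\nu}\Bigr)\le\xi_r+4\sum_{l\ge r}2^{r-l}\xi_l .
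$$
Summing over $r$, we obtain $\sum_i\sigma_i\le9\sum_r\xi_r$.

It remains to estimate the last sum. Put $M(s)=\sum_jk_j(s)\delta_j(s)^{3/2}$. Fix $s$ with $M(s)>0$ and let $t_r=\sum_{\mu_j\ge2^r}k_j(s)$. H\"older's inequality gives $t_r\le(w_r(s)-\Lambda)^{3/4}M(s)^{1/4}$. Hence
$$
\sum_r\frac{t_r-t_{r+1}}{w_r(s)}\le\int_0^\infty\frac{dt}{\Lambda+t^{4/3}M(s)^{-1/3}}\le4\Bigl(\frac{M(s)}{\Lambda}\Bigr)^{1/4}.
$$
Integrating in $s$ and applying Jensen's inequality, we get $\sum_r\xi_r\le4(M/\Lambda)^{1/4}$.
\end{proof}

Now let $0<\eta\le1/2$ and let $d_1,\dots,d_n$ be functions with $|d_i|\le k_i$ and $\int d_i=0$. Define
$$
\Phi_i(u)=\min_{c\in\mathbb R}\int k_i|u-c|^{3/2},\qquad
J(u)=\sum_{i=1}^n\bigl(\langle d_i,u\rangle-\eta\Phi_i(u)\bigr)-\frac{\|u\|^2}{\eta}.
$$
The functional $J$ is strictly concave. Let $g$ be its maximizer on the cube $[0,1]^S$, and let $g^{(i)}$ be the maximizer on this cube of the same functional without the $i$-th summand.

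\begin{proposition}\label{stab}
We have
$$
\sum_iT_i(g-g^{(i)})\le\eta\sum_i\Phi_i(g)+\frac C\eta .
$$
\end{proposition}

\begin{proof}
Write $h_i=g-g^{(i)}$, $\Gamma=\sum_iT_i(h_i)$, $\Phi=\sum_i\Phi_i(g)$ and $\psi(y)=|y|^{3/2}$. Let $c_j\in[0,1]$ and $c_j^{(i)}\in[0,1]$ be minimizing constants for $\Phi_j(g)$ and $\Phi_j(g^{(i)})$. Put
$$
y_j=g-c_j,\qquad z_{ij}=h_i-c_j+c_j^{(i)}\quad(j\ne i),
$$
so that $g^{(i)}-c_j^{(i)}=y_j-z_{ij}$.

Treat the constants as additional variables in the two maximization problems. Both functionals then become continuously differentiable. At each maximizer take the derivative in the direction of the other maximizer, keeping $c_i$ fixed. Both derivatives are nonpositive, and adding them we obtain
\begin{multline}\label{vi}
\eta\sum_{j\ne i}\int k_j\bigl(\psi'(y_j)-\psi'(y_j-z_{ij})\bigr)z_{ij}+\frac2\eta\|h_i\|^2\\
\le\langle d_i-\eta k_i\psi'(y_i),h_i\rangle\le2T_i(h_i).
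\end{multline}
The last step uses (\ref{Tdef}), the equality $\int k_i\psi'(y_i)=0$ and the bound $|\psi'(y_i)|\le3/2$.

Define $z_{ii}$ as $h_i$ minus a constant in $[-1,1]$ chosen so that $\int k_i|z_{ii}|=T_i(h_i)$. Then $|z_{ii}|\le2$. Put
$$
\delta_j=2\max\bigl(1/n,\,|y_j|,\,|z_{1j}|,\dots,|z_{nj}|\bigr),
$$
$$
E=\sum_{i,j}\int k_j\delta_j^{-1/2}z_{ij}^2+\eta^{-2}\sum_i\|h_i\|^2 .
$$
Since $\psi''(y)=\frac34|y|^{-1/2}$ for $y\ne0$, we have
$$
\bigl(\psi'(y_j)-\psi'(y_j-z_{ij})\bigr)z_{ij}\ge\tfrac34\,\delta_j^{-1/2}z_{ij}^2 .
$$
For the diagonal terms we use $\delta_i^{-1/2}z_{ii}^2\le|z_{ii}|^{3/2}\le2|z_{ii}|$. Summing (\ref{vi}) over $i$, we get
$$
E\le\frac{8\Gamma}{3\eta}+2\Gamma\le\frac{4\Gamma}{\eta}.
$$
By considering which term attains the maximum in the definition of $\delta_j$, we see that
$$
\delta_j^{3/2}\le4\Bigl(\frac1n+|y_j|^{3/2}+\delta_j^{-1/2}\sum_iz_{ij}^2\Bigr).
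$$
Thus the quantity $M$ from Proposition \ref{trace} is at most $4(1+\Phi+E)$.

Apply that proposition with $\Lambda=\eta^{-2}$. Each $z_{ij}$ differs from $h_i$ by a constant, so $\sum_i\mathcal E(h_i)\le E$. We obtain $\Gamma^2\le200(\eta^2M)^{1/4}\Gamma/\eta$, whence
$$
\eta\Gamma\le400\,(1+\eta^2\Phi+\eta\Gamma)^{1/4}\le C+\tfrac12(\eta^2\Phi+\eta\Gamma).
$$
This is the required inequality.
\end{proof}

Let us return to random markets. Put $k=a+b$. For $B\subset S$ define
$$
D_B(x)=\int_B(b-a)(x,s)\,dQ,\qquad
K_B(x)=\min\Bigl(\int_Bk(x,s)\,dQ,\ \int_{S\setminus B}k(x,s)\,dQ\Bigr),
$$
$$
Z(\eta)=\max_{B\subset S}\int_X(D_B-\eta K_B)\,dP_n .
$$
Taking $B=\emptyset$, we see that $Z(\eta)\ge0$.

\begin{theorem}\label{cuts}
Let $X$ and $S$ be finite, let the pair $(a,b)$ be balanced, and let $a+b\le H$. Then for every $0<\eta\le1/2$ and every function $\chi\ge0$ on $X$
$$
\E\Bigl[Z(\eta)\int\chi\,dP_n\Bigr]\le\frac{CH}{n\eta}\int\chi\,dP .
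$$
\end{theorem}

\begin{proof}
Put $k_i=k(x_i,\cdot)/H$ and $d_i=(b-a)(x_i,\cdot)/H$. The two balance conditions mean that $\int d_i=0$ and $\E d_i=0$. Since $\Phi_i(1_B)\le K_B(x_i)/H$, we have $nZ(\eta)/H\le J(g)+1/\eta$. By (\ref{Tdef}) and Proposition \ref{stab},
$$
J(g)\le\sum_i\langle d_i,g^{(i)}\rangle+\sum_iT_i(g-g^{(i)})-\eta\sum_i\Phi_i(g)\le\sum_i\langle d_i,g^{(i)}\rangle+\frac C\eta .
$$
The function $g^{(i)}$ does not depend on $x_i$, so the last sum has mean zero. Hence $\E Z(\eta)\le CH/(n\eta)$.

Let $Z_i$ be obtained from $Z(\eta)$ by replacing $x_i$ with an independent copy. Since $|D_B|\le K_B\le H/2$, we have $Z(\eta)\le Z_i+2H/n$. As $Z_i$ is independent of $x_i$,
$$
\E[Z(\eta)\chi(x_i)]\le\bigl(\E Z(\eta)+2H/n\bigr)\int\chi\,dP .
$$
It remains to average over $i$.
\end{proof}

\section{The upper bound for the rate of convergence}

We now show that the bound of Theorem \ref{lower} has the correct order.

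\begin{theorem}\label{upper}
Let $1<p\le\infty$. For every market $(P,Q,a,b)$ on Polish spaces, every $n\in\mathbb N$ and every $m\in\mathbb N\cup\{\infty\}$
$$
\E|V-V_{n,m}|\le C_p\,\|a+b\|_p\,\min(n,m)^{-\kappa}.
$$
\end{theorem}

\begin{proof}
{\it Step 1. Reduction to finite spaces.} We claim that it suffices to prove, for finite $X$ and $S$, that
\begin{equation}\label{goal}
\E[V-V_{n,\infty}]_+\le C_p\|a+b\|_p\,n^{-\kappa}.
\end{equation}
Indeed, apply (\ref{goal}) once more, to the market $(P_n,Q,a,b)$ with the roles of $X$ and $S$ interchanged. Since $\E\|a+b\|_{L^p(P_n\otimes Q)}\le\|a+b\|_p$, we obtain for finite spaces
\begin{equation}\label{goal2}
\E[V-V_{n,m}]_+\le C_p\|a+b\|_p\min(n,m)^{-\kappa}.
\end{equation}

For fixed reference measures the value (\ref{primal}) is upper semicontinuous in $(a,b)\in L^1\times L^1$. This is because optimal pairs for a convergent sequence of data are uniformly integrable, and their weak limit points are admissible for the limit. In particular, $V_{n,m}$ is measurable.

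For general $X$ and $S$, average $a$ and $b$ over the cells of products of finite partitions, refining the partitions so that the averages converge to $a$ and $b$ in $L^1(P\otimes Q)$. The averaged markets are equivalent to finite ones. Averaging does not increase $\|a+b\|_p$. It does not decrease $V$, since it preserves balanced pairs. Along a subsequence the averages converge in $L^1(P_n\otimes Q_m)$ almost surely. Upper semicontinuity and Fatou's lemma now give (\ref{goal2}) in general. Finally, (\ref{bias}) implies $\E|V-V_{n,m}|\le2\E[V-V_{n,m}]_+$.

\smallskip
{\it Step 2. Truncation.} From now on $X$ and $S$ are finite, all weights are positive, and $\|k\|_p\le1$, where $k=a+b$. Put
$$
H=n^{1/p},\qquad \varepsilon=H/n=n^{-1/q},\qquad L=\lceil n^{1/(q+1)}\rceil .
$$
Then
\begin{equation}\label{param}
\varepsilon^{1/2}\le\varepsilon^{1/(q+1)}=n^{-\kappa},\qquad L\varepsilon\le2n^{-\kappa},\qquad L^{-1/q}\le n^{-\kappa}.
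\end{equation}

Decreasing $a$ and $b$ cannot increase $V_{n,\infty}$. So we may replace $(a,b)$ by an optimal pair and assume that it is balanced. If $p<\infty$, replace $a$ and $b$ by zero on $\{k>H\}$. This removes a flow of at most $H^{1-p}=\varepsilon$ from a circulation, so the new network has $e_j\le\varepsilon$ for all $j$. By Proposition \ref{chain} and (\ref{param}), its value is at least $V-Cn^{-\kappa}$. Passing again to an optimal pair, we may assume for every $p$ that $(a,b)$ is balanced, $k\le H$ and $\|k\|_p\le1$.

Let now $F$ be the network of the sampled market. Its vertices are the goods and the participants $1,\dots,n$, each participant having weight $1/n$. We use the notation of Section 3 for this network. Then $2V_{n,\infty}=|F|-|R|$. The variable $|F|=\iint k\,dP_n\,dQ$ has mean $2V$ and variance at most $H/n=\varepsilon$. By (\ref{param}) it remains to prove that
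\begin{equation}\label{goalR}
\E|R|\le C_pn^{-\kappa}.
\end{equation}

The flow $F$ is conserved at every participant. Hence for $B=U_j\cap S$ we have $e_j=\int D_B\,dP_n$. The total flow across this cut is $2f_j+e_j$, and it is at least $\int K_B\,dP_n$. Thus $e_j\le\eta(2f_j+e_j)+Z(\eta)$, which gives
$$
e_j\le4\eta f_j+2Z(\eta),\qquad 0<\eta\le1/2 .
$$
For $r=0,1,\dots$ put $t_r=4^r\varepsilon$ and $Y_r=2^{r+1}\varepsilon+2Z(2^{-r-1})$. We obtain
\begin{equation}\label{eY}
e_j\le2f_j+Y_0\ \text{ for all } j,\qquad e_j\le Y_r\ \text{ if } f_j\le t_r .
\end{equation}
By Theorem \ref{cuts}, for every $\chi\ge0$
\begin{equation}\label{EY}
\E\Bigl[Y_r\int\chi\,dP_n\Bigr]\le C\sqrt{\varepsilon t_r}\int\chi\,dP .
\end{equation}

\smallskip
{\it Step 3. The case $p<\infty$.} Let $A_j$ be the integral over $W_j\times W_{j+1}$ of the $p$-th power of the density of $F$ with respect to $\lambda\otimes\lambda$. By (\ref{fe}) and H\"older's inequality,
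$$
f_j\le A_j^{1/p}\bigl(\lambda(W_j)\lambda(W_{j+1})\bigr)^{1/q}\le\bigl(A_j+\lambda(W_j)+\lambda(W_{j+1})\bigr)^{(q+1)/q}.
$$
Hence $\sum_jf_j^{q/(q+1)}\le\int\chi\,dP_n$, where $\chi(x)=4+\int k(x,s)^p\,dQ$. For $r\ge1$ the number of indices with $t_{r-1}<f_j\le t_r$ is therefore at most $t_{r-1}^{-q/(q+1)}\int\chi\,dP_n$.

Apply Proposition \ref{chain} with $I=\{j:f_j\le\varepsilon\}$ and $t=Y_0$. Since $\int\chi\,dP\le5$, it follows from (\ref{param})--(\ref{EY}) that
$$
\E|R|\le Cn^{-\kappa}+C\sum_{r\ge1}t_r^{-q/(q+1)}\sqrt{\varepsilon t_r}
\le Cn^{-\kappa}\sum_{r\ge0}2^{-r(q-1)/(q+1)} .
$$
The series converges because $q>1$. This proves (\ref{goalR}).

\smallskip
{\it Step 4. The case $p=\infty$.} Now $k\le1$ and $\varepsilon=1/n$, and the last series diverges. Instead we charge each cut to the vertices adjacent to it.

For a good $s$ put $\rho(s)=\int k(x,s)\,dP$ and $\rho_n(s)=\int k(x,s)\,dP_n$. For a participant $i$ put $\rho(i)=\rho_n(i)=\int k(x_i,s)\,dQ$. Then $\rho_n(v)\lambda(v)$ is the total flow on the arcs incident to $v$. Define
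$$
\tau=Y_0+\int_{\{\rho>0\}}\frac{(\rho_n-\rho)^2}{\rho}\,dQ .
$$
We have $\E\tau\le C\varepsilon$, since the variance of $\rho_n(s)$ is at most $\rho(s)/n$. From $2|\rho_n-\rho|\le\rho+(\rho_n-\rho)^2/\rho$ we get, for every $U\subset W$,
\begin{equation}\label{deg}
\int_U\rho\,d\lambda\le2\int_U\rho_n\,d\lambda+\tau,\qquad
\int_U\rho_n\,d\lambda\le2\int_U\rho\,d\lambda+\tau .
\end{equation}
Call an index $j$ heavy if $f_j>4\tau$. For the other indices $e_j\le9\tau$ by (\ref{eY}). Proposition \ref{chain} gives
\begin{equation}\label{Rinf}
|R|\le18L\tau+4/L+\sum_{j\ \mathrm{heavy}}e_j .
\end{equation}
The first two terms have mean at most $Cn^{-1/2}$.

To estimate the sum, introduce the random function
$$
\Omega(t)=\sum_{r\ge0}Y_r\min\bigl((t/t_r)^{1/4},(t/t_r)^{3/4}\bigr),\qquad t>0 .
$$
It is finite and increasing, $\Omega(t)/t$ is decreasing, and $\Omega(t/256)\le\Omega(t)/4$. A heavy index satisfies $f_j>\varepsilon$, so $t_r/4<f_j\le t_r$ for some $r$. By (\ref{eY}) we then have $e_j\le Y_r\le4\Omega(f_j)$.

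Call a heavy index $j$ regular if $f_{j-1},f_{j+1}\le256f_j$. Every other heavy index $j$ has a heavy neighbour $j'$ with $\Omega(f_j)\le\Omega(f_{j'})/4$. Each index has two neighbours, so the irregular indices contribute at most half of $\sum_{j\ \mathrm{heavy}}\Omega(f_j)$. Consequently,
\begin{equation}\label{reg}
\sum_{j\ \mathrm{heavy}}e_j\le8\sum_{j\ \mathrm{regular}}\Omega(f_j).
\end{equation}

Fix a regular $j$ and let $U=W_j\cup W_{j+1}$. By the parity in Proposition \ref{levels}, no flow joins two vertices of the same level. So every arc of $F$ incident to a level $W_l$ crosses the cut $U_{l-1}$ or the cut $U_l$. The total flow across $U_l$ is $2f_l+e_l\le4f_l+\tau$. Hence
$$
\int_U\rho_n\,d\lambda\le4(f_{j-1}+2f_j+f_{j+1})+4\tau\le2057f_j,
$$
and $\int_U\rho\,d\lambda\le5000f_j$ by (\ref{deg}).

Let $U'=\{v\in U:\rho(v)\le10^4\sqrt{f_j}\}$. By Markov's inequality $\lambda(U\setminus U')\le\sqrt{f_j}/2$. Since $k\le1$, the arcs with both ends in $U\setminus U'$ carry at most $f_j/4$. By (\ref{fe}) the arcs incident to $U'$ carry at least $3f_j/4$, and (\ref{deg}) yields $\int_{U'}\rho\,d\lambda\ge f_j/4$. On $U'\cap\{\rho>0\}$ the monotonicity properties of $\Omega$ give $\Omega(\rho^2)/\rho^2\ge10^{-8}\,\Omega(f_j)/f_j$. Therefore,
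$$
\Omega(f_j)\le C\int_{U\cap\{\rho>0\}}\frac{\Omega(\rho^2)}{\rho}\,d\lambda .
$$
Each vertex belongs to at most two of the sets $W_j\cup W_{j+1}$. Thus (\ref{reg}) implies
$$
\sum_{j\ \mathrm{heavy}}e_j\le C\int_{\{\rho>0\}}\frac{\Omega(\rho^2)}{\rho}\,d\lambda
=C\sum_{r\ge0}\frac{Y_r}{\sqrt{t_r}}\int_W\zeta(\rho^2/t_r)\,d\lambda,
$$
where $\zeta(y)=\min(y^{1/4},y^{-1/4})$ and $\zeta(0)=0$.

In the last integral the part over the goods is not random. The part over the participants has the form $\int\chi\,dP_n$ with a nonrandom function $\chi$. So (\ref{EY}) applies to both parts. Since $\sum_r\zeta(y/t_r)\le C$ for all $y\ge0$, we conclude that
$$
\E\sum_{j\ \mathrm{heavy}}e_j\le C\sqrt\varepsilon .
$$
Together with (\ref{Rinf}) this proves (\ref{goalR}).
\end{proof}

For indivisible goods of equal price the theorem has a combinatorial meaning. We call a digraph Eulerian if the in-degree of every vertex equals its out-degree.

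\begin{corollary}
Consider a finite bipartite Eulerian digraph without multiple arcs. Choose $n$ vertices from each part independently and uniformly, treating repeated vertices as distinct. The mean number of arcs that must be deleted to make the induced digraph Eulerian is at most $Cn^{3/2}$. This order is attained for the directed cycle of length four.
\end{corollary}

\begin{proof}
Let $P$ and $Q$ be uniform on the two parts, and let $a$ and $b$ be the indicators of the arcs in the two directions. The pair $(a,b)$ is balanced, so the induced digraph has $2n^2V$ arcs on average. A maximal circulation with integer capacities can be chosen integer. Hence the largest Eulerian subgraph of the induced digraph has $2n^2V_{n,n}$ arcs. The upper bound now follows from Theorem \ref{upper}. The cycle of length four is the second market in the proof of Corollary \ref{fixed}.
\end{proof}

\end{document}
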